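\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{notation}{Notation}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\VV}{\mathbb{V}\mathrm{ar}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\title{Local normal approximations of all orders and sharp probability metric rates for the matrix-variate $T$ distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare the $d\times m$ matrix-variate $T$ distribution with $\nu$ degrees of freedom to the normal distribution of equal covariance, with constants that do not depend on $d$, $m$ or $\nu$. We expand the log-ratio of the densities to an arbitrary order and give matching upper and lower bounds on the total variation error of each truncation. For the standardized laws, we show that the total variation, Hellinger and Prokhorov distances have order $\min\{1,md/\nu\}$, the discrepancy metric has order $\min\{1,(m+d)/\nu\}$, and the Kolmogorov metric has order $\min\{1,\log^2(emd)/\nu\}$. These results sharpen both theorems of \citet{O22} and the Wasserstein bound of \citet{GOR26}.
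\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\Sigma$ and $\Omega$ be positive definite matrices of sizes $d\times d$ and $m\times m$, and let $\nu>2$ be real. The centered matrix-variate $T$ distribution $T_{d,m}(\nu,\Sigma,\Omega)$ is the law on $\R^{d\times m}$ with density proportional to
\[
\det(\I_d+\nu^{-1}\Sigma^{-1}X\Omega^{-1}X^\top)^{-(\nu+m+d-1)/2};
\]
see \citet[Chapter~4]{GN99}. Its covariance matrix is $\frac{\nu}{\nu-2}\Sigma\otimes\Omega$. Transposition exchanges $(d,\Sigma)$ with $(m,\Omega)$ and preserves $\nu$, so \emph{we assume throughout that $d\le m$}. Set
\[
n:=\nu-2,\qquad s:=m+d+1,\qquad N:=n+s=\nu+m+d-1.
\]
If $X\sim T_{d,m}(\nu,\Sigma,\Omega)$, the standardized matrix $Y:=\sqrt{n/\nu}\,\Sigma^{-1/2}X\Omega^{-1/2}$ has identity covariance. We denote its law by $\PP$ and the standard normal law on $\R^{d\times m}$ by $\QQ$. With $W:=YY^\top$, their densities are
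\begin{equation}\label{eq:densities}
p(Y)=\frac{\Gamma_d(N/2)}{\Gamma_d((N-m)/2)}\,\frac{\det(\I_d+W/n)^{-N/2}}{(n\pi)^{md/2}},
\qquad q(Y)=\frac{e^{-\tr(W)/2}}{(2\pi)^{md/2}},
\end{equation}
where $\Gamma_d$ is the multivariate gamma function.

\citet{O22} expanded $\log(p/q)$ through order $\nu^{-3}$ for fixed $d$ and $m$. The expansion holds on a set where $W$ has operator norm $\OO(\nu^{1/2})$, and its remainder depends on the dimensions in an unspecified way. He deduced, as $\nu\to\infty$, the bound $C(md)^{3/2}/\nu$ for the total variation, Kolmogorov, L\'evy, discrepancy and Prokhorov metrics, and the square root of such a bound for the Hellinger distance. More recently, \citet{GOR26} obtained a non-asymptotic Wasserstein bound of order $(md)^2/\nu$ by Stein's method and raised the problem of improving it.

We have two aims. The first (Theorem~\ref{thm:local}) is a local expansion of arbitrary order whose error is known up to factors that do not depend on the dimensions. The second (Theorems~\ref{thm:strong} and~\ref{thm:weak}) is to find the exact order of the distance between $\PP$ and $\QQ$ for all $d$, $m$ and $\nu$.

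The matrix-variate $T$ law describes studentized coefficients and predictive distributions in Gaussian multivariate regression, and its vector case underlies Hotelling's statistic. In these problems the dimensions need not be small compared with $\nu$. Our results show that, as $\nu\to\infty$, the normal approximation is uniformly accurate over all events exactly when $md=o(\nu)$. Over balls the condition is $m=o(\nu)$, and over rectangles it is $\log(md)=o(\sqrt\nu)$.

Section~\ref{sec:main} contains the statements and a comparison with earlier work. The proofs are in Section~\ref{sec:proofs}, and they rely on four lemmas established in Appendix~\ref{sec:tech}.

\begin{notation}
The letters $c$ and $C$ denote positive universal constants that may change between occurrences. We write $a=\OO(b)$ for $|a|\le Cb$ and $a\asymp b$ for $cb\le a\le Cb$. A subscript $k$ allows dependence on $k$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\phi,\Phi$ are the standard normal density and distribution function. We put $\TV(\PP,\QQ):=\sup_A|\PP(A)-\QQ(A)|$ and $\mathcal H(\PP,\QQ)^2:=\int(\sqrt p-\sqrt q)^2$. Restricting the supremum to closed balls, or to lower orthants, defines the discrepancy metric $\mathcal D$ and the Kolmogorov metric $\mathcal K$; see \citet{GS02}. Balls, the Prokhorov metric $\mathcal P$ and the Wasserstein distances $\mathcal W_1\le\mathcal W_2$ refer to $\|\cdot\|_F$. A metric written without arguments is evaluated at $(\PP,\QQ)$.
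\end{notation}

\section{Main Results}\label{sec:main}

The eigenvalues of $W$ cluster around $m$, so an expansion in powers of $W/\nu$ is poorly suited to large dimensions. We expand instead in the recentered matrix
\[
U:=(W-s\I_d)/N,
\]
whose eigenvalues we denote by $u_1,\dots,u_d$. The relevant scales are
\[
\rho:=\sqrt{\frac{md}{\nu N}},\qquad
\delta_k:=N\rho^{k+1}=\frac{(md)^{(k+1)/2}}{\nu^{(k+1)/2}N^{(k-1)/2}},\quad k\ge1.
\]

\begin{theorem}[Local approximations of all orders]\label{thm:local}
Let $k\ge1$ be an integer. Define $R_k$ by
\begin{equation}\label{eq:expansion}
\log\frac{p(Y)}{q(Y)}=\kappa+\Lambda_k(Y)+R_k(Y),\qquad
\Lambda_k(Y):=\frac N2\sum_{j=2}^k\frac{(-1)^j}{j}\tr(U^j),
\end{equation}
where $\Lambda_1=0$ and
\[
\kappa:=\log\frac{\Gamma_d(N/2)}{\Gamma_d((N-m)/2)}+\frac{md}2\log\frac2n+\frac{ds}2-\frac{Nd}2\log\frac Nn.
\]
\begin{enumerate}
\item[(a)] Whenever $\|U\|<1$,
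\[
|R_k(Y)|\le\frac{N\sum_{i=1}^d|u_i|^{k+1}}{2(k+1)(1-\|U\|)}.
\]
\item[(b)] There is $c_k>0$ such that the following holds for all $d,m,\nu$ with $\delta_k\le c_k$. The bulk
\[
B_k:=\{Y:\|U\|\le\rho\log^2(1/\delta_k)\}
\]
satisfies $\PP(B_k^c)\le\delta_k^2$. If $\QQ_k$ is the probability measure with density proportional to $q\,e^{\Lambda_k}\ind_{B_k}$, then
\[
\VV_\PP(R_k\mid B_k)^{1/2}\asymp_k\delta_k\qquad\text{and}\qquad\TV(\PP,\QQ_k)\asymp_k\delta_k.
\]
\end{enumerate}
\end{theorem}

Part (a) is elementary, and the content of the theorem lies in part (b). For square matrices with $d\le\nu$, we have $\delta_k\asymp_k d^{k+1}/\nu^k$. The approximation of order $k$ is therefore valid for $d=o(\nu^{k/(k+1)})$, and $o$ cannot be replaced by $\OO$. In the vector case $d=1$, the corresponding range is $m=o(\nu^{(k+1)/2})$. Since $\delta_k\le N(d/\nu)^{(k+1)/2}$, every regime $d\le\nu^{1-a}$, $m\le\nu^b$ with fixed $a,b>0$ is covered by some finite $k$. By contrast, the bulk in Theorem~1 of \citet{O22} has vanishing probability once $m/\sqrt\nu\to\infty$. A similar sequence of critical exponents was found by \citet{CW19} for Wishart matrices, by a different method.

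We now turn to the normal approximation itself. Its error is governed by the polynomial
\[
H(Y):=\tr(W^2)-2s\tr(W)+mds,
\]
which is also the leading term in the expansion of \citet{O22}.

\begin{theorem}[Total variation and related metrics]\label{thm:strong}
Let $\nu>2$ and $1\le d\le m$.
\begin{enumerate}
\item[(a)] The relative Fisher information $\mathcal I:=\EE_\PP\|\nabla\log(p/q)\|_F^2$ satisfies
\[
\mathcal I=\frac{md\,\{N(m+1)(d+1)+2n\}}{n(N-1)(N+2)}\le\frac{6(md)^2}{nN},
\]
and $\max\{2\,\TV,\sqrt2\,\mathcal H,\mathcal W_2\}\le\sqrt{\mathcal I}$.
\item[(b)] We have
\[
\TV\asymp\mathcal H\asymp\mathcal P\asymp\min\Big\{1,\frac{md}\nu\Big\},\qquad
\TV=\frac{\EE_\QQ|H|}{8\nu}+\OO\Big(\Big(\frac{md}\nu\Big)^{3/2}\Big),
\]
where $\EE_\QQ|H|\asymp md$. Moreover, $\mathcal W_1\ge c\min\{1,md/\nu\}$.
\item[(c)] Suppose that $\nu\to\infty$ and $md/\nu\to t\in(0,\infty)$. If $d\to\infty$, then $\TV\to2\Phi(t/4)-1$. If $d$ is fixed, then $\TV$ tends to the total variation distance between the laws of $\chi^2_r$ and $(1+t/d)\chi^2_r$, where $r=d(d+1)/2$.
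\end{enumerate}
\end{theorem}

The distances $\TV$ and $\mathcal H$ are invariant under linear bijections, so the statements about them hold before standardization, for every $\Sigma$ and $\Omega$. The other metrics in Theorem~2 of \citet{O22} are dominated by $\TV$. Thus $(md)^{3/2}$ is replaced by $md$ for all of them, with no requirement that $\nu\to\infty$.

Since $\EE\|Y\|_F^2=md$ and $\sqrt{\nu/n}-1\le2/\sqrt{n\nu}$, part (a) also gives a bound for the centered matrix-variate normal law with covariance $\Sigma\otimes\Omega$:
\[
\mathcal W_2\big(T_{d,m}(\nu,\Sigma,\Omega),\mathrm{MN}_{d,m}(0,\Sigma\otimes\Omega)\big)
\le\frac{(2+\sqrt6)\,md}{\sqrt{\nu(\nu-2)}}\,\|\Sigma\|^{1/2}\|\Omega\|^{1/2}.
\]
Proposition~4 of \citet{GOR26} is the same inequality for $\mathcal W_1$, with $10(md)^2$ in place of $(2+\sqrt6)md$. This provides the improvement sought in their Remark~6.

Sharp univariate bounds are due to \citet{P15}. \citet{LZM21} used the Kullback--Leibler divergence to give a condition and a rate for the asymptotic normality of the matrix-variate $T$ law. We know that paper only through its abstract, and we claim no priority for the mere sufficiency of $md=o(\nu)$. For blocks of Haar orthogonal matrices, the analogous threshold was established by \citet{J06}, \citet{JM19} and \citet{S20}; see \citet{MS18} for Jacobi ensembles. The log-normal limit of the likelihood ratio in part (c) has a counterpart in the first two of these papers, and \citet{CMXY25} studied the relative Fisher information of Haar blocks.

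The discrepancy and Kolmogorov metrics can be much smaller than $\TV$.

\begin{theorem}[Discrepancy and Kolmogorov metrics]\label{thm:weak}
For all $\nu>2$ and $1\le d\le m$,
\[
\mathcal D\asymp\min\Big\{1,\frac m\nu\Big\}\qquad\text{and}\qquad
\mathcal K\asymp\min\Big\{1,\frac{\log^2(emd)}\nu\Big\}.
\]
Moreover, $|\PP(A)-\QQ(A)|\le C\log^2(emd)/\nu$ for every product $A=\prod_{i,j}A_{ij}$ of Borel subsets of $\R$.
\end{theorem}

Logarithmic dependence on the dimension over rectangles is well known for sums of independent vectors. See \citet{CCKK26} for sharp Gaussian approximations, and \citet{K24} for an Edgeworth expansion whose error is the inverse sample size up to logarithms. Those results do not concern the $T$ law. Our proof uses inclusion--exclusion, which loses no extra logarithm and allows $d$ to be far larger than $\nu$. For balls we use Fourier inversion, as \citet{GNSU19} do in their Gaussian comparison.

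Before standardization, the order of $\mathcal K$ is unchanged when $\Sigma$ and $\Omega$ are diagonal, and that of $\mathcal D$ is unchanged when they are multiples of the identity. We do not determine these orders for general scale matrices. For the L\'evy metric, which is at most $\mathcal K$, we claim only the resulting upper bound.

\section{Proofs}\label{sec:proofs}

We use the following standard facts from \citet[Chapters~3--5]{GN99}. A submatrix of $Y$ is a standardized $T$ matrix with the same $\nu$. We may take
\begin{equation}\label{eq:mixture}
Y=V^{1/2}Z,\qquad V:=nS^{-1},\qquad \Delta:=V-\I_d,
\end{equation}
where $Z\sim\QQ$ and $S\sim\mathrm{Wishart}_d(\nu+d-1,\I_d)$ are independent. For each unit vector $v$, we have $v^\top Vv\sim n/\chi^2_\nu$, so $\EE\Delta=0$. The density of $W$ is proportional to
\begin{equation}\label{eq:W}
\det(W)^{(m-d-1)/2}\det(\I_d+W/n)^{-N/2}.
\end{equation}
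Finally, for $\nu>4$, the inverse Wishart moments \citep{vR88} give
\begin{equation}\label{eq:moments}
\EE(v^\top\Delta v)^2=\frac2{\nu-4},\qquad
\EE(\tr\Delta)^2=\frac{2d(\nu+d-2)}{(\nu-1)(\nu-4)}.
\end{equation}
We write $\lambda_i=s+Nu_i$ for the eigenvalues of $W$. Since $N\le3\max\{m,\nu\}$,
\begin{equation}\label{eq:rho}
\rho\ge3^{-1/2}\min\{1,d/\nu\}.
\end{equation}

\begin{proof}[\bf Proof of Theorem~\ref{thm:local}]
Insert $\I_d+W/n=(N/n)(\I_d+U)$ and $\tr W=ds+N\tr U$ into \eqref{eq:densities}. This gives $\log(p/q)=\kappa+\frac N2\sum_i\{u_i-\log(1+u_i)\}$. Hence
\begin{equation}\label{eq:R}
R_k=\frac N2\sum_{i=1}^dr_k(u_i),\qquad r_k(u):=(-1)^{k+1}\int_0^u\frac{x^k}{1+x}\rd x,
\end{equation}
which proves (a).

For (b), write $\delta=\delta_k$ and $B=B_k$, and let $\PP_B,\EE_B$ refer to $\PP$ conditioned on $B$. Constants may depend on $k$. By \eqref{eq:rho} and $\rho\le\delta^{1/(k+1)}$, taking $c_k$ small makes $\rho$, $d/\nu$ and $b:=\rho\log^2(1/\delta)$ as small as we wish. Lemma~\ref{lem:tails} gives
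\[
\PP(B^c)\le Ce^{-c\log^2(1/\delta)}\le\delta^2.
\]
It also shows that each moment of $y:=\|U\|/\rho$ under $\PP_B$ is bounded by a constant.

\smallskip\noindent\emph{Upper bounds.}
Since $d\le\nu$, we have $(N\rho)^2=mdN/\nu\le3m^2$. On $B$, it follows that $\lambda_i\le3m(1+y)$ and $n+\lambda_i\le2N$. If $F=N\sum_if(u_i)$ and $|f'(u)|\le C|u|^j$ on $[-b,b]$, the quantity $\mathcal E_F$ of Lemma~\ref{lem:conc} therefore satisfies, on $B$,
\begin{equation}\label{eq:energy}
\mathcal E_F\le C\,\frac{mdN}\nu(1+y)(\rho y)^{2j}=C\delta_j^2(1+y)y^{2j}.
\end{equation}
Put $\bar R:=R_k-\EE_BR_k$ and $\zeta:=\EE_Be^{-\bar R}$. Lemma~\ref{lem:conc}, Jensen's inequality and \eqref{eq:energy} with $j=k$ yield
\[
\EE_B\bar R^2\le C\delta^2,\qquad
1\le\zeta\le\exp\{C\delta^2\log^{4k+2}(1/\delta)\}\le1+C\delta^{3/2}.
\]
The density of $\QQ_k$ with respect to $\PP_B$ is $e^{-\bar R}/\zeta$. Because $e^{-x}-1+x\ge0$,
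\begin{equation}\label{eq:linear}
\EE_B\Big|\frac{\mathrm d\QQ_k}{\mathrm d\PP_B}-1+\bar R\Big|\le2(\zeta-1)\le C\delta^{3/2}.
\end{equation}
Thus $\TV(\PP,\QQ_k)=\frac12\EE_B|\bar R|+\OO(\delta^{3/2})$. Both upper bounds follow, and both lower bounds reduce to $\EE_B|\bar R|\ge c\delta$.

\smallskip\noindent\emph{Lower bounds.}
Let $w(u):=u$ if $m\le\nu$, and $w(u):=u/(1+Nu/s)$ if $m>\nu$. In the second case, $1\le N/s\le2$. Set $F:=N\sum_iw(u_i)^{k+1}$. By \eqref{eq:R}, the difference
\[
R_k-\frac{(-1)^{k+1}}{2(k+1)}F
\]
satisfies the hypothesis of \eqref{eq:energy} with $j=k+1$. Its standard deviation under $\PP_B$ is thus at most $C\delta\rho$. Since $\rho$ and $\PP(B^c)$ are small, it suffices to prove that
\begin{equation}\label{eq:anti}
\PP(|F-a|\ge c\delta)\ge c\qquad\text{for every }a\in\R.
\end{equation}

Suppose that $m\le\nu$. Given $V$, the variable $F-a$ is a polynomial in $Z$ with leading part $N^{-k}\tr((VZZ^\top)^{k+1})$. By Lemma~\ref{lem:tails}, $V\succeq\I_d/2$ with probability at least $1/2$. Lemma~\ref{lem:anti} then gives \eqref{eq:anti}, because $N\asymp\nu$ implies $N^{-k}(md)^{(k+1)/2}\asymp\delta$.

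Suppose that $m>\nu$, and let $G:=ZZ^\top$. We have $w(u_i)=(s/N)(1-s/\lambda_i)$, and $W^{-1}$ is similar to $G^{-1}S/n$. Hence
\[
F=N(s/N)^{k+1}\tr\big((\I_d-(s/n)G^{-1}S)^{k+1}\big).
\]
Write $S=S'+Z'Z'^\top$, where $Z'$ is a $d\times\lfloor\nu/2\rfloor$ standard normal matrix and $S'$ is an independent Wishart matrix with $\nu+d-1-\lfloor\nu/2\rfloor>d-1$ degrees of freedom. Since $\EE\|Z\|\le2\sqrt m$, we have $\|G\|\le16m$ with probability at least $1/2$. On that event, $(s/n)G^{-1}\succeq\I_d/(16\nu)$. Apply Lemma~\ref{lem:anti} to $Z'$, conditionally on $(G,S')$. With probability at least $c$, we obtain
\[
|F-a|\ge cN\nu^{-k-1}(d\nu)^{(k+1)/2}=cN(d/\nu)^{(k+1)/2}\ge c\delta.
\]
This proves \eqref{eq:anti} and the theorem.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:strong}]
(a) Let $M:=W(n\I_d+W)^{-1}$. Since $\nabla\log(p/q)=Y-N(n\I_d+W)^{-1}Y$,
\begin{equation}\label{eq:fisher}
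\mathcal I=md-2N\,\EE\tr M+\frac{N^2}n\,\EE\tr(M-M^2).
\end{equation}
By \eqref{eq:W}, $M$ has the matrix beta law with parameters $m/2$ and $(N-m)/2$, and so do its principal submatrices. Consequently,
\[
\EE M_{11}=\frac mN,\qquad \EE M_{11}^2=\frac{m(m+2)}{N(N+2)},\qquad
\EE(M_{11}M_{22}-M_{12}^2)=\frac{m(m-1)}{N(N-1)},
\]
where the last identity is needed only for $d\ge2$. Orthogonal invariance gives $\EE M_{11}^2=\EE M_{11}M_{22}+2\EE M_{12}^2$. It follows that
\[
\EE M_{12}^2=\frac{m(N-m)}{N(N-1)(N+2)},\qquad
\EE\tr(M-M^2)=\frac{md(N-m)(N-d)}{N(N-1)(N+2)}.
\]
Substituting in \eqref{eq:fisher} and using $(N-m)(N-d)=N(n+1)+md$ gives the formula for $\mathcal I$. Its upper bound follows from $(N-1)(N+2)\ge N^2$ and $n\le N$.

The Gaussian logarithmic Sobolev inequality bounds the Kullback--Leibler divergence $\mathrm{KL}:=\EE_\PP\log(p/q)$ by $\mathcal I/2$. We conclude with $\mathcal H^2\le\mathrm{KL}$, Pinsker's inequality $2\,\TV^2\le\mathrm{KL}$ and Talagrand's inequality $\mathcal W_2^2\le2\,\mathrm{KL}$; see \citet{BLM13}.

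\smallskip
(b) Set $\tau:=md/\nu=\delta_1$. We have $\mathcal P\le\TV\le\mathcal H\le\sqrt2$, so the upper bounds follow from (a) if $\nu\ge4$, and they are trivial otherwise.

Under $\QQ$, we have $\EE\tr W=md$, $\EE\tr(W^2)=mds$ and $\VV(\tr W)=2md$. Also, by Lemma~2.11 in the arXiv version of \citet{JM19},
\[
\mathrm{Cov}(\tr W,\tr(W^2))=4mds,\qquad
\VV(\tr(W^2))=4(md)^2+8md(s-1)^2+20mds.
\]
Thus $H$ is orthogonal to $1$ and to $\tr W$, and
\begin{equation}\label{eq:H}
\EE_\QQ H^2=4md(md+m+d+3).
\end{equation}
The polynomial $H$ is even and invariant under left and right rotations, so its projection on the second Wiener chaos is a multiple of $\tr W-md$. That projection vanishes, and $H$ lies in the fourth chaos. Hypercontractivity \citep[Chapter~5]{J97} and \eqref{eq:H} give $\EE_\QQ|H|\asymp md$.

Assume now that $\tau$ is small. We claim that, uniformly over measurable $f$ with $|f|\le1$,
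\begin{equation}\label{eq:first}
\EE_\PP f-\EE_\QQ f=\frac{\EE_\QQ[fH]}{4\nu}+\OO(\tau^{3/2}).
\end{equation}
Use the preceding proof with $k=1$. Then $\QQ_1=\QQ(\cdot\mid B)$, and $\QQ(B^c)\le2\PP(B^c)+2\mathcal H^2\le C\tau^2$. Put $a:=\EE_BH/(4N)$ and $h:=H/(4N)-a$. Since $\bar R-h=R_2-\EE_BR_2$, the estimate \eqref{eq:energy} gives
\[
\|\bar R-h\|_{L^2(\PP_B)}\le C\tau\rho\le C\tau^{3/2},\qquad \|h\|_{L^2(\PP_B)}\le C\tau.
\]
By \eqref{eq:linear}, the left-hand side of \eqref{eq:first} equals $\EE_B[fh]+\OO(\tau^{3/2})$. Next, $\mathcal H(\PP_B,\QQ)\le\sqrt{2\PP(B^c)}+\mathcal H\le C\tau$, so the Cauchy--Schwarz inequality gives
\[
|\EE_Bg-\EE_\QQ g|\le C\tau\big(\|g\|_{L^2(\PP_B)}+\|g\|_{L^2(\QQ)}\big)
\]
for every square-integrable $g$. Taking $g=h$ yields $|a|\le C\tau(\tau+|a|)$, whence $a=\OO(\tau^2)$. Taking $g=fh$ then yields $\EE_B[fh]=\EE_\QQ[fH]/(4N)+\OO(\tau^2)$. As $N=\nu(1+\OO(\tau))$, this proves \eqref{eq:first}. The supremum over $f$ gives the expansion of $\TV$, which is trivial when $\tau$ is bounded below.

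Now take $f(y):=\EE\,\mathrm{sign}\,H((y+Z)/\sqrt2)$. This function is bounded by $1$, and differentiating the Gaussian kernel shows that it is $1$-Lipschitz. Since $H$ lies in the fourth chaos, Mehler's formula gives $\EE_\QQ[fH]=\EE_\QQ|H|/4$. By \eqref{eq:first} and Strassen's coupling theorem,
\[
c\tau\le\EE_\PP f-\EE_\QQ f\le\min\{3\mathcal P,\mathcal W_1\}
\]
for small $\tau$. Lemma~\ref{lem:reduce} and the inequality $\mathcal W_1\ge\mathcal P^2$ give the lower bounds for the remaining $\tau$.

\smallskip
(c) We work under $\QQ$, where $\log(p/q)$ equals $H/(4N)+R_2$ plus a constant. Standard bounds for Gaussian singular values \citep{V18} give $\EE\|W-s\I_d\|^j\le C_j(md)^{j/2}$. Since $1+u_i\ge n/N\ge c_t>0$, the Gaussian Poincar\'e inequality and \eqref{eq:R} imply
\[
\VV(R_2)\le\EE\sum_i\frac{\lambda_iu_i^4}{(1+u_i)^2}\le C_t\frac{(md)^3}{\nu^4}\to0.
\]
Suppose that $d\to\infty$. By \citet[Theorem~2.2]{C09}, the total variation distance between the law of $H$ and the normal law with the same mean and variance is at most
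\[
\frac{2\sqrt5\,(\EE\|\nabla H\|_F^4)^{1/4}(\EE\|\nabla^2H\|^4)^{1/4}}{\EE H^2}
\le\frac{C\cdot md\cdot m}{(md)^2}=\frac Cd.
\]
Here we used $\nabla H=4(W-s\I_d)Y$ and $\|\nabla^2H\|\le12\|W\|+4s$. By \eqref{eq:H}, $H/(4N)$ converges in law to $\xi\sim\mathcal N(0,t^2/4)$. If $d$ is fixed, the central limit theorem gives $\tr((W-s\I_d)^2)/m\Rightarrow2\chi^2_r$, and the limit is instead $\xi=\frac t{2(d+t)}(\chi_r^2-r)$.

By (a), $\mathrm{KL}$ stays bounded, so the variables $p/q$ are uniformly integrable under $\QQ$. They have mean one, which forces the additive constants to converge and gives $p/q\Rightarrow e^\xi/\EE e^\xi$. Therefore $\TV\to\frac12\EE|e^\xi/\EE e^\xi-1|$. Tilting by $e^\xi$ shifts a standard normal variable by $t/2$ in the first case, and multiplies $\chi^2_r$ by $1+t/d$ in the second. This gives the stated limits.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:weak}]
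\emph{Upper bound for $\mathcal D$.}
We may assume that $m/\nu$ is small. Fix a ball with center $M$, and let $F(V)$ be its conditional probability given $V$ in \eqref{eq:mixture}. Work on the event $E:=\{\|\Delta\|\le1/2\}$. For $r\in[0,1]$, let $\psi_r(t)$ be the conditional characteristic function of $\|(\I_d+r\Delta)^{1/2}Z-M\|_F^2$. Define
\[
z:=\frac{2it}{1-2it},\qquad w:=|z|\sqrt{md+\|M\|_F^2},\qquad
\eta:=\sqrt{m/d}\,|\tr\Delta|+\|\Delta\|.
\]
Note that $|z|<1$. In an eigenbasis of $\Delta$, $\psi_r(t)$ is a product of $md$ factors $(1-2itv)^{-1/2}\exp\{it\mu^2/(1-2itv)\}$, where $v\in[1/2,3/2]$ and the numbers $\mu^2$ add up to $\|M\|_F^2$. Using $\log(1+t^2)\ge|z|^2/4$, we get
\[
|\psi_r(t)|\le(1+t^2)^{-md/4}e^{-|z|^2\|M\|_F^2/9}\le(1+t^2)^{-1/8}e^{-cw^2}.
\]
The same product formula gives $\psi_r(t)=\psi_0(t)e^{\Theta(r)}$, with
\[
\Theta(r)=\sum_{j\ge1}(rz)^j\Big\{\frac{m\tr(\Delta^j)}{2j}+\frac z2\tr(M^\top\Delta^jM)\Big\}.
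\]
We have $|\Theta'(0)|\le(w+w^2)\eta$ and $|\Theta''(r)|\le Cw^2\|\Delta\|^2$. Consequently,
\[
|\partial_r^j\psi_r(t)|\le C\eta^j(w+w^4)e^{-cw^2}(1+t^2)^{-1/8},\qquad j=1,2.
\]
Since $|z|\asymp t$ on $(0,1]$, the integral of the right-hand side against $\mathrm dt/t$ over $(0,\infty)$ is $\OO(\eta^j)$. Fourier inversion for distribution functions and Taylor's formula in $r$ show that, on $E$,
\[
F(V)=F(\I_d)+\ell(\Delta)+\OO(\eta^2),
\]
where $\ell$ is a deterministic linear functional with $|\ell(\Delta)|\le C\eta$. In particular, $|\ell(\I_d)|\le Cm$.

Lemma~\ref{lem:tails} gives $\PP(E^c)\le Ce^{-c\nu}$ and $\EE[\|\Delta\|^2\ind_E]\le Cd/\nu$. Together with \eqref{eq:moments}, this yields $\EE[\eta^2\ind_E]\le Cm/\nu$. By orthogonal invariance, $\EE[\Delta\ind_E]=a\I_d$, where $|a|=|\EE[\Delta_{11}\ind_{E^c}]|\le Ce^{-c\nu}$. Hence
\[
|\EE F(V)-F(\I_d)|\le Cme^{-c\nu}+Cm/\nu\le Cm/\nu.
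\]

\smallskip\noindent\emph{Lower bound for $\mathcal D$.}
For $a\ge1$, the density $h_a$ of $\log\chi^2_a$ is proportional to $\exp\{(ax-e^x)/2\}$. By Stirling's formula, $h_a\le C\sqrt a$ everywhere, and $h_a(x)\ge c\sqrt a$ for $|x-\log a|\le2/\sqrt a$.

Write $\|Y\|_F^2=\xi\|Z\|_F^2$. The factor $\xi$ depends only on $V$ and $Z/\|Z\|_F$, so it is independent of $\|Z\|_F^2$. Moreover, $\tr S\sim\chi^2_{d(\nu+d-1)}$ is independent of $S/\tr S$. Thus $\log\xi$ is the sum of $-\log\tr S$ and an independent variable, and the bound on $h_a$ gives
\begin{equation}\label{eq:xi}
\PP\big(|\log\xi|\ge c\{d(\nu+d)\}^{-1/2}\big)\ge1/2.
\end{equation}
Let $\mu:=md$. Choose $\alpha$ and $\beta=\alpha+\mu^{-1/2}$ with $h_\mu(\alpha)=h_\mu(\beta)$. Then $\alpha\le\log\mu\le\beta$ and $e^\beta-e^\alpha=\sqrt\mu$. The function $G(a):=\int_{\alpha+a}^{\beta+a}h_\mu$ satisfies
\[
G'(a)=h_\mu(\alpha+a)\big[\exp\{-\sqrt\mu\,(e^a-1)/2\}-1\big].
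\]
This derivative has the sign of $-a$, and $|G'(a)|\ge c\mu|a|$ for $|a|\le\mu^{-1/2}$. Hence $G(0)-G(a)\ge c\min\{1,\mu a^2\}$ for all $a$. The shell $A:=\{\alpha<\log\|Y\|_F^2\le\beta\}$ is a difference of two balls, so \eqref{eq:xi} gives
\[
2\mathcal D\ge\QQ(A)-\PP(A)=\EE[G(0)-G(-\log\xi)]\ge c\min\Big\{1,\frac m{\nu+d}\Big\}.
\]
This is the required bound because $d\le m$.

\smallskip\noindent\emph{Upper bound for product sets.}
Put $L:=1+\log(md)$ and $\eps:=L^2/\nu$. We may assume that $\eps$ is small. Label the entries by a single index $i\in\{1,\dots,md\}$, and let $A=\prod_iA_i$. Define
\[
\alpha_i:=\QQ(Y_i\notin A_i),\qquad \alpha:=\sum_i\alpha_i,\qquad
\pi_i:=\alpha_i+\frac1{md},\qquad h_i:=\ind_{A_i^c}-\alpha_i.
\]
For a set $J$ of indices, put $\pi_J:=\prod_{i\in J}\pi_i$ and $\mu_J:=\EE_\PP\prod_{i\in J}h_i(Y_i)$. The main step is the estimate
\begin{equation}\label{eq:key}
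|\mu_J|\le C^k(k\eps)^{\max\{1,k/4\}}\pi_J,\qquad 1\le k:=|J|\le1/\eps.
\end{equation}

To prove it, note first that splitting the integral at $x^2=8L$ gives
\begin{equation}\label{eq:oned}
\int|h_i(x)|e^{ax^2}\phi(x)\rd x\le2\alpha_ie^{8aL}+2e^{-L}\le2\pi_ie^{8aL},\qquad0\le a\le1/4.
\end{equation}
Given $V$, the vector $(Y_i)_{i\in J}$ is $\mathcal N(0,\I_k+D)$. Here $\EE D=0$, and $\|D\|$ is at most the norm of the principal submatrix of $\Delta$ on the rows that meet $J$. Set
\[
\Xi:=\EE\Big[\prod_{i\in J}h_i(Y_i)\,\Big|\,V\Big],\qquad \omega:=\min\{1,\|D\|\}.
\]
For complex $t$ with $|t|\|D\|\le1/4$, consider the holomorphic function
\[
g(t):=\frac{\det(\I_k+tD)^{-1/2}}{(2\pi)^{k/2}}\int_{\R^J}e^{-x^\top(\I_k+tD)^{-1}x/2}\prod_{i\in J}h_i(x_i)\rd x.
\]
We have $\|(\I_k+tD)^{-1}-\I_k\|\le2|t|\|D\|$ and $|\det(\I_k+tD)|\ge(3/4)^k$. By \eqref{eq:oned},
\begin{equation}\label{eq:g}
|g(t)|\le3^k\pi_Je^{8kL|t|\|D\|},\qquad |\Xi|\le3^k\pi_Je^{8kL\omega}.
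\end{equation}
For the second bound, use $\Xi=g(1)$ if $\|D\|\le1/4$, and $|\Xi|\le1\le\pi_Je^{kL}$ otherwise.

The heat equation gives
\[
g^{(l)}(0)=\int_{\R^J}\Big(\prod_{i\in J}h_i(x_i)\Big)\Big(\frac12\sum_{i,i'\in J}D_{ii'}\partial_i\partial_{i'}\Big)^l\Big(\prod_{i\in J}\phi(x_i)\Big)\rd x.
\]
If $2l<k$, every term leaves some variable undifferentiated, and it vanishes because $\int h_i\phi=0$. Thus $g(t)-tg'(0)$ has a zero of order at least $j:=\max\{2,\lceil k/2\rceil\}$ at the origin, and $g'(0)=0$ for $k\ge3$. For every $k$, $g'(0)$ is linear in $D$, so $\mu_J=\EE[\Xi-g'(0)]$.

On the disc of radius $t_0:=1/(4L\|D\|)$, both $|g(t)|$ and $|tg'(0)|$ are at most $(3e^2)^k\pi_J$, by \eqref{eq:g} and Cauchy's estimate. If $t_0\ge1$, the Schwarz lemma gives $|\Xi-g'(0)|\le2(3e^2)^k\pi_J(4L\omega)^j$. If $t_0<1$, then $4L\omega>1$, and we use \eqref{eq:g} together with $|g'(0)|\le(3e^2)^k\pi_Jt_0^{-2}\ind_{\{k\le2\}}$. Since $j\le2k$, both cases give
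\begin{equation}\label{eq:Xi}
|\Xi-g'(0)|\le C^k\pi_J\big\{(L\omega)^je^{8kL\omega}+L^2\|D\|^2\ind_{\{k\le2\}}\big\}.
\end{equation}
For $k\le2$, \eqref{eq:moments} implies $L^2\EE\|D\|^2\le C\eps$. By Lemma~\ref{lem:tails}, $L\omega$ is stochastically dominated by $C\sqrt\eps(\sqrt k+|\gamma|)$, where $\gamma\sim\mathcal N(0,1)$. As $k\eps\le1$, it follows that
\[
\EE(L\omega)^{2j}\le(Ck\eps)^j,\qquad
\EE e^{16kL\omega}\le2\exp\{Ck\sqrt{k\eps}+Ck^2\eps\}\le C^k.
\]
Taking expectations in \eqref{eq:Xi} and applying the Cauchy--Schwarz inequality proves \eqref{eq:key}.

Suppose now that $\alpha\le1+\log(1/\eps)$, and let $K:=\lfloor1/\eps\rfloor$. Write
\[
P_J:=\PP(Y_i\notin A_i\text{ for all }i\in J)=\sum_{J'\subseteq J}\mu_{J'}\prod_{i\in J\setminus J'}\alpha_i.
\]
Bonferroni's inequalities give $|\PP(A)-\sum_{|J|<K}(-1)^{|J|}P_J|\le\sum_{|J|=K}P_J$. In the alternating sum, collect the coefficient of $(-1)^{k}\mu_{J'}$, where $k=|J'|$. By Bonferroni's inequalities for independent events, this coefficient is within $\alpha^{K-k}/(K-k)!$ of $\prod_{i\notin J'}(1-\alpha_i)$. Using \eqref{eq:key} and $\sum_{|J|=k}\pi_J\le(\alpha+1)^k/k!$, we obtain
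\begin{align*}
\Big|\PP(A)-\sum_{|J|<K}(-1)^{|J|}\mu_J\prod_{i\notin J}(1-\alpha_i)\Big|
&\le2\sum_{k=0}^K\frac{C^k(\alpha+1)^k\alpha^{K-k}}{k!\,(K-k)!}\\
&\le\frac{2\{(C+1)(\alpha+1)\}^K}{K!}\le\eps.
\end{align*}
The term $J=\emptyset$ is $\QQ(A)$. For the others, we use $\prod_{i\notin J}(1-\alpha_i)\le e^{|J|-\alpha}$ and $\eps^{1/4}(\alpha+1)\le1$. Then \eqref{eq:key} gives
\begin{align*}
|\PP(A)-\QQ(A)|&\le\eps+e^{-\alpha}\sum_{1\le k<K}\frac{C^k(\alpha+1)^k(k\eps)^{\max\{1,k/4\}}}{k!}\\
&\le\eps+\eps\,(\alpha+1)^4e^{-\alpha}\sum_{k\ge1}\frac{C^kk^{\max\{1,k/4\}}}{k!}\le C\eps.
\end{align*}

If $\alpha>1+\log(1/\eps)$, replace the factors $A_i$ by $\R$ one at a time until the corresponding sum lies in $[\log(1/\eps),1+\log(1/\eps)]$. The resulting set $A'\supseteq A$ satisfies $\QQ(A')\le\eps$, and hence $\PP(A')\le C\eps$. Both $\PP(A)$ and $\QQ(A)$ are then $\OO(\eps)$.

\smallskip\noindent\emph{Lower bound for $\mathcal K$.}
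By Lemma~\ref{lem:reduce}, we may again assume that $\eps$ is small. Choose $x$ with $1-\Phi(x)=1/(100m)$. Then $x^2\ge5$ and $x^2\asymp L$, and the Mills ratio bounds give $0.01x\le m\phi(x)\le0.012x$. Let $G(v):=\Phi(x/\sqrt v)^m$. The event $\{\max_jY_{1j}\le x\}$ is an increasing limit of lower orthants, so $\mathcal K\ge|\EE G(V_{11})-G(1)|$. Direct differentiation gives
\[
G''(1)=\tfrac14mx\phi(x)\Phi(x)^{m-2}\big\{(m-1)x\phi(x)-(x^2-3)\Phi(x)\big\}\le-cL^2.
\]
For $1\le j\le3$, the $j$th derivative of $\Phi(y)^m$ is a sum, over $1\le i\le\min\{j,m\}$, of $\binom mi\Phi(y)^{m-i}\phi(y)^i$ times a fixed polynomial of degree at most $j-i$. For $y\ge1$, we have $\phi(y)\le2y(1-\Phi(y))$, so this derivative is $\OO(y^j)$. The chain rule gives $|G^{(j)}|\le CL^j$ on $[1/2,3/2]$. Since also $0\le G\le1$, the second-order Taylor remainder of $G$ at $1$ is at most $CL^3|v-1|^3$ for all $v>0$. Finally, $V_{11}\sim n/\chi^2_\nu$ has mean $1$, variance $2/(\nu-4)$ and third absolute central moment $\OO(\nu^{-3/2})$. Therefore $\mathcal K\ge c\eps-C\eps^{3/2}\ge c\eps/2$.
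\end{proof}

\appendix
\section{Technical computations}\label{sec:tech}

The first lemma locates the spectra of $\Delta$ and $U$.

\begin{lemma}\label{lem:tails}
Let $\Delta'$ be a fixed $r\times r$ principal submatrix of $\Delta$. For $0<x\le1$,
\[
\PP(\|\Delta'\|>x)\le C\,9^re^{-c\nu x^2}\qquad\text{and}\qquad\PP(\|U\|>x)\le Ce^{-cx/\rho}.
\]
\end{lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:tails}]
There is a set of at most $9^r$ unit vectors $v$ such that $\|A\|\le2\max_v|v^\top Av|$ for all symmetric $r\times r$ matrices $A$ \citep[Chapter~4]{V18}. The gamma tail bound $\PP(|\chi^2_a-a|>2\sqrt{at}+2t)\le2e^{-t}$ \citep[Section~2.4]{BLM13} implies that, for a universal $c_0>0$,
\[
\PP\big(|n/\chi^2_\nu-1|>C\sqrt{t/\nu}\big)\le2e^{-t},\qquad1\le t\le c_0\nu.
\]
A union bound with $t=c\nu x^2$ proves the first claim, which is trivial if this $t$ is below $1$.

For the second, $v^\top Wv\sim n\chi_m^2/\chi^2_\nu$ with independent chi-square variables. Take $t=3dy$, where $1\le y\le c_0\nu/(3d)$. Outside an event of probability at most $4\cdot9^de^{-3dy}\le4e^{-y/2}$,
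\[
\|W-s\I_d\|\le C\big(\sqrt{mt}+t+m\sqrt{t/\nu}\big)\le Cy\big(\sqrt{md}+m\sqrt{d/\nu}\big)\le C_1yN\rho.
\]
The last step uses $(N\rho)^2\ge md(\nu+m)/\nu$. Enlarge $C_1$ so that $C_1\ge\max\{2,6/c_0\}$, and put $y=x/(C_1\rho)$. If $y<1$, the claim is trivial. Otherwise $\rho\le1/2$, so \eqref{eq:rho} gives $d/\nu\le\sqrt3\rho$, and $y$ lies in the permitted range.
\end{proof}

Although $\PP$ has heavy tails, its spectrum becomes uniformly log-concave in the classical angular coordinates of the Jacobi ensemble. This gives the concentration used in Theorem~\ref{thm:local}.

\begin{lemma}\label{lem:conc}
Let $b>0$ and $B=\{\|U\|\le b\}$. For $f$ smooth on $[-b,b]$, put
\[
F:=N\sum_{i=1}^df(u_i),\qquad
\mathcal E_F:=\frac4{n(N-2)}\sum_{i=1}^d\lambda_i(n+\lambda_i)^2f'(u_i)^2.
\]
Then $\VV_\PP(F\mid B)\le\EE_B\mathcal E_F$ and $\log\EE_Be^{F-\EE_BF}\le\frac12\sup_B\mathcal E_F$.
\end{lemma}

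\begin{proof}[\bf Proof of Lemma~\ref{lem:conc}]
The density of the ordered eigenvalues is proportional to \eqref{eq:W} times $\prod_{i<j}(\lambda_i-\lambda_j)$. After the substitution $\lambda_i=n\tan^2\theta_i$, it is proportional to
\[
\prod_{i<j}\sin(\theta_i-\theta_j)\sin(\theta_i+\theta_j)\prod_i(\sin\theta_i)^{m-d}(\cos\theta_i)^{\nu-1}
\]
on $\{\pi/2>\theta_1>\dots>\theta_d>0\}$. Conditioning on $B$ restricts each $\theta_i$ to an interval, so the domain remains convex. The second derivatives of $-\log\sin$ and $-\log\cos$ are at least $1$. Hence the Hessian of minus the log-density, evaluated at $v\in\R^d$, is at least
\[
\sum_{i<j}\{(v_i-v_j)^2+(v_i+v_j)^2\}+(m-d+\nu-1)\sum_iv_i^2=(N-2)\sum_iv_i^2.
\]
A probability measure on a convex domain with such a lower bound $K>0$ satisfies
\[
\VV(F)\le K^{-1}\EE|\nabla F|^2,\qquad \log\EE e^{F-\EE F}\le(2K)^{-1}\sup|\nabla F|^2,
\]
by the Brascamp--Lieb and logarithmic Sobolev inequalities \citep{BL00} and Herbst's argument. It remains to note that $(\mathrm d\lambda_i/\mathrm d\theta_i)^2=4\lambda_i(n+\lambda_i)^2/n$.
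\end{proof}

The next lemma shows that terms of lower degree cannot cancel the fluctuations of a trace.

\begin{lemma}\label{lem:anti}
Let $Z$ be a $d\times r$ standard normal matrix, and let $A\succeq a\I_d$ be deterministic, with $a>0$. If $F(Z)$ equals $\pm\tr((AZZ^\top)^j)$ plus a polynomial of degree less than $2j$, then
\[
\PP\big(|F|\ge\tfrac12a^j(dr)^{j/2}\big)\ge\tfrac9{16}\,3^{-4j}.
\]
\end{lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:anti}]
By rotation invariance, we may take $A$ diagonal. The trace is then a sum of $(dr)^j$ monomials of degree $2j$, counted with repetition, each with coefficient at least $a^j$. Collecting equal monomials, write it as $\sum_\beta c_\beta Z^\beta$, so that $\sum_\beta c_\beta^2\ge a^{2j}(dr)^j$. The projection of $F$ on the chaos of order $2j$ is $\pm\sum_\beta c_\beta\mathrm{He}_\beta(Z)$, where the $\mathrm{He}_\beta$ are the monic Hermite polynomials. Thus
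\[
\EE F^2\ge\sum_\beta\beta!\,c_\beta^2\ge a^{2j}(dr)^j.
\]
Hypercontractivity gives $\EE F^4\le3^{4j}(\EE F^2)^2$ \citep[Chapter~5]{J97}. The Paley--Zygmund inequality for $F^2$ completes the proof.
\end{proof}

The last lemma reduces two of the lower bounds to the case where the rate is small.

\begin{lemma}\label{lem:reduce}
Let $(\mathrm{dist},r)$ be either $(\mathcal P,md/\nu)$ or $(\mathcal K,\log^2(emd)/\nu)$. If $\mathrm{dist}\ge cr$ whenever $r\le c_0$, then $\mathrm{dist}\ge c'\min\{1,r\}$ for all $d\le m$ and $\nu>2$, where $c'>0$ depends only on $c$ and $c_0$.
\end{lemma}

\begin{proof}[\bf Proof of Lemma~\ref{lem:reduce}]
Neither distance increases on passing to a submatrix. Suppose that $r>c_0$. If $\nu\ge1/c_0$, delete rows, and then columns, one at a time until the rate is at most $c_0$. Each deletion divides the rate by at most $3$, so $\mathrm{dist}\ge cc_0/3$.

If $2<\nu<1/c_0$, keep a single entry. Both distances dominate the L\'evy distance between the law of this entry and $\mathcal N(0,1)$. That distance is positive and continuous in $\nu$. It has a positive limit as $\nu\downarrow2$, because the entry then tends to $0$ in probability. It is therefore bounded below on $(2,1/c_0]$.
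\end{proof}

\begin{thebibliography}{99}

\bibitem[Bobkov and Ledoux(2000)]{BL00}
Bobkov, S.G.; Ledoux, M. From Brunn--Minkowski to Brascamp--Lieb and to logarithmic Sobolev inequalities. \emph{Geom. Funct. Anal.} \textbf{2000}, \emph{10}, 1028--1052.

\bibitem[Boucheron et~al.(2013)]{BLM13}
Boucheron, S.; Lugosi, G.; Massart, P. \emph{Concentration Inequalities}; Oxford University Press, 2013.

\bibitem[Chatterjee(2009)]{C09}
Chatterjee, S. Fluctuations of eigenvalues and second order Poincar\'e inequalities. \emph{Probab. Theory Related Fields} \textbf{2009}, \emph{143}, 1--40.

\bibitem[Chen et~al.(2025)]{CMXY25}
Chen, Y.; Ma, Y.; Xie, S.; Yao, Z. Fisher information approximation of random orthogonal matrices by Gaussian matrices. arXiv:2504.10887, 2025.

\bibitem[Chernozhukov et~al.(2026)]{CCKK26}
Chernozhukov, V.; Chetverikov, D.; Kato, K.; Koike, Y. Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474, 2026.

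\bibitem[Ch\'etelat and Wells(2019)]{CW19}
Ch\'etelat, D.; Wells, M.T. The middle-scale asymptotics of Wishart matrices. \emph{Ann. Statist.} \textbf{2019}, \emph{47}, 2639--2670.

\bibitem[Gaunt et~al.(2026)]{GOR26}
Gaunt, R.E.; Ouimet, F.; Richards, D. Stein's method for the matrix normal distribution. arXiv:2601.11422, 2026.

\bibitem[Gibbs and Su(2002)]{GS02}
Gibbs, A.L.; Su, F.E. On choosing and bounding probability metrics. \emph{Int. Stat. Rev.} \textbf{2002}, \emph{70}, 419--435.

\bibitem[G\"otze et~al.(2019)]{GNSU19}
G\"otze, F.; Naumov, A.; Spokoiny, V.; Ulyanov, V. Large ball probabilities, Gaussian comparison and anti-concentration. \emph{Bernoulli} \textbf{2019}, \emph{25}, 2538--2563.

\bibitem[Gupta and Nagar(1999)]{GN99}
Gupta, A.K.; Nagar, D.K. \emph{Matrix Variate Distributions}; Chapman and Hall/CRC, 1999.

\bibitem[Janson(1997)]{J97}
Janson, S. \emph{Gaussian Hilbert Spaces}; Cambridge University Press, 1997.

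\bibitem[Jiang(2006)]{J06}
Jiang, T. How many entries of a typical orthogonal matrix can be approximated by independent normals? \emph{Ann. Probab.} \textbf{2006}, \emph{34}, 1497--1529.

\bibitem[Jiang and Ma(2019)]{JM19}
Jiang, T.; Ma, Y. Distances between random orthogonal matrices and independent normals. \emph{Trans. Amer. Math. Soc.} \textbf{2019}, \emph{372}, 1509--1553. arXiv:1704.05205.

\bibitem[Koike(2024)]{K24}
Koike, Y. High-dimensional bootstrap and asymptotic expansion. arXiv:2404.05006, 2024.

\bibitem[Li et~al.(2021)]{LZM21}
Li, K.C.; Zhang, J.L.; Mao, D.S. The uniform asymptotic normality of a matrix-$T$ distribution. \emph{Filomat} \textbf{2021}, \emph{35}, 5253--5261.

\bibitem[Ma and Shen(2018)]{MS18}
Ma, Y.; Shen, X. Approximation of beta-Jacobi ensembles by beta-Laguerre ensembles. arXiv:1807.03446, 2018.

\bibitem[Ouimet(2022)]{O22}
Ouimet, F. Local normal approximations and probability metric bounds for the matrix-variate $T$ distribution and its application to Hotelling's $T$ statistic. \emph{AppliedMath} \textbf{2022}, \emph{2}, 446--456. arXiv:2202.04100.

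\bibitem[Pinelis(2015)]{P15}
Pinelis, I. Exact bounds on the closeness between the Student and standard normal distributions. \emph{ESAIM Probab. Stat.} \textbf{2015}, \emph{19}, 24--27.

\bibitem[Stewart(2020)]{S20}
Stewart, K. Total variation approximation of random orthogonal matrices by Gaussian matrices. \emph{J. Theoret. Probab.} \textbf{2020}, \emph{33}, 1111--1143.

\bibitem[Vershynin(2018)]{V18}
Vershynin, R. \emph{High-Dimensional Probability}; Cambridge University Press, 2018.

\bibitem[von Rosen(1988)]{vR88}
von Rosen, D. Moments for the inverted Wishart distribution. \emph{Scand. J. Statist.} \textbf{1988}, \emph{15}, 97--109.

\end{thebibliography}

\end{document}
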